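# Nearly matching matrix–vector bounds for the norm of a matrix function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many products with an $n\times n$ matrix $A$ and with $A^*$ are needed to approximate $\|f(A)\|$ within $\varepsilon$. We assume that $A$ is diagonalizable with eigenvector condition number at most a fixed $K>1$, and that its spectrum lies in a given interval or closed Jordan domain with analytic boundary. Let $f$ be continuous on this set and analytic in its interior, and let $d(\delta)$ be the least degree of a polynomial that approximates $f$ there within $\delta$. We prove that the worst-case cost for randomized algorithms in exact arithmetic is
$$\log n\cdot\sup_{\delta\ge\varepsilon}d(\delta)\sqrt{\delta/\varepsilon},$$
up to a constant rescaling of $\varepsilon$ and a factor $O(\log^{3/2}(2+\|f\|_\infty/\varepsilon))$, provided $n$ is large and this quantity is at most $n^{1/12}$. The logarithmic gap is absent for the exponential, for fractional powers, and for any fixed function analytic near the set. The upper bound needs no restriction on $n$. It comes from a multilevel inner–outer iteration that also returns approximate singular vectors.

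## 1. Introduction

Let $A$ be a large complex matrix that is accessible through products with $A$ and $A^*$. We consider the approximation of the spectral norm $\|f(A)\|$ and of the associated singular vectors. For the exponential and for matrix powers, this norm measures transient growth and the right singular vector is the most amplified initial state.

For normal $A$ the problem reduces to locating eigenvalues. For the general case, Gaaf and Simoncini [14] proposed an inexact Lanczos bidiagonalization, in which an inner iteration approximates each product with $f(A)$ or $f(A)^*$. They observed that the number of outer steps is a poor measure of cost, that the total work depends strongly on $f$ and on the requested accuracy, and that relaxing the inner tolerance reduces it. This raises two questions. What is the least total cost for a given $f$? Is the non-normal problem intrinsically harder than the normal one?

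We answer both for matrices with bounded eigenvector condition number and spectrum in an interval or an analytic Jordan domain, in sufficiently large dimension. The first answer is exact up to the logarithmic factor and the rescaling stated in the abstract. It says that an approximation of $f(A)$ with accuracy $\delta$ should be applied about $\sqrt{\delta/\varepsilon}\,\log n$ times, for all scales $\delta\ge\varepsilon$ at once, and that no algorithm can avoid the cost of the most expensive scale. Three consequences are sharp up to constants.

- For a fixed nonconstant $f$ analytic near the spectral set, the cost is of order $\varepsilon^{-1/2}\log n$, as it is for $\|A\|$. The inner accuracy contributes no factor $\log(1/\varepsilon)$.
- For $f(x)=x^\alpha$ on $[0,1]$ with $0<\alpha<1$, the cost is of order $\varepsilon^{-1/(2\alpha)}\log n$. This is the cost of only $O(\log n)$ accurate inner iterations.
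- For Hermitian $A$, the same fractional powers cost $O(\varepsilon^{-1/2}\log n)$. Hence allowing any eigenvector condition number $K>1$, however close to one, changes the exponent.

Section 2 reviews earlier bounds, and section 3 states the main result. Section 4 develops the algorithm, and section 5 proves the lower bound. Section 6 treats standard functions, and section 7 lists the limitations. Two approximation lemmas are proved in the appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|\cdot\|_\Omega$ is the maximum norm on $\Omega$, and $\preceq$ is the Loewner order. We write $[x;y]$ for a stacked column vector. Gaussian vectors are standard complex Gaussian. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. Available techniques and bounds

The closest earlier results fall into four groups.

1. *Nesting.* From a random start, Lanczos finds a norm to relative accuracy $\varepsilon$ in $O(\varepsilon^{-1/2}\log n)$ steps [16]. If $\|f\|_\Omega=1$ and $f$ is replaced by a polynomial, the resulting bound is $O(d(c\varepsilon)\,\varepsilon^{-1/2}\log n)$ products.

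2. *Relaxation.* The inner tolerance may grow as the outer residual decreases [7, 21, 22]. In [14] this strategy is shown to control the gap between true and computed residuals, but the total cost is not bounded a priori. Noise conditions that preserve acceleration in the power method are given in [2].

3. *Hierarchies of approximations.* Accelerated gradient sliding [17] evaluates each of two summands at a frequency set by the square root of its smoothness constant. Paing and Jacot [18] show that convex minimization can cost as little as one accurate gradient when accuracy is expensive enough. Recursive polynomial preconditioning goes back to [3]; see [12] for preconditioning chains and [15] for shifted inverses in eigenvalue computation. Our recursion is a scaled Newton–Schulz iteration [19], applied to vectors as in [6], in which the matrix changes from level to level. Its analysis must avoid losing a constant factor per level, since that would cost a power of $1/\varepsilon$.

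4. *Lower bounds.* Lanczos-type rates are optimal for extreme eigenvector problems [5, 20]. Chewi et al. [9] reduced adaptive algorithms to block Krylov methods and used moment matching. Dereziński, Epperly and Meyer [11] extended this approach and bounded the cost of $\operatorname{tr}f(A)$ and $f(A)b$ from below by an approximation degree, for symmetric $A$. See [8] for one-sided algorithms and complex spectra. We use both the reduction and moment matching.

The Hermitian instances used in item 4 cannot give our lower bound, because their norm is easy to compute for functions such as $\sqrt x$. Our main new ingredient is a family of nearly normal matrices for which $\|f(A)\|$ is sensitive to the approximation error of $f$.

## 3. The main result

Let $\Omega$ be a compact real interval or the closure of the interior of an analytic Jordan curve. Let $f$ be continuous on $\Omega$ and analytic in its interior in $\mathbb C$, so that on an interval only continuity is required. Then
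$$d(\delta)=\min\{\deg p:\ p\text{ a polynomial},\ \|f-p\|_\Omega\le\delta\}$$
is finite for every $\delta>0$, where constants have degree zero. Define
$$\varphi_l(\varepsilon)=2^l d(4^l\varepsilon),\qquad \Phi(\varepsilon)=\max_{l\ge0}\varphi_l(\varepsilon),\qquad \Psi(\varepsilon)=\Big(\sum_{l\ge0}\varphi_l(\varepsilon)^{2/3}\Big)^{3/2}.\tag{3.1}$$
Since $d(\delta)=0$ for $\delta\ge\|f\|_\Omega$, we have, for $\varepsilon<\|f\|_\Omega$,
$$\Phi(\varepsilon)\le\Psi(\varepsilon)\le\lceil\log_4(\|f\|_\Omega/\varepsilon)\rceil^{3/2}\,\Phi(\varepsilon).\tag{3.2}$$
Also, $\Phi(\varepsilon)$ is within a factor two of $\sup_{\delta\ge\varepsilon}d(\delta)\sqrt{\delta/\varepsilon}$.

Let $\mathcal D(\Omega,K)$ be the set of complex matrices $STS^{-1}$, where $T$ is diagonal with entries in $\Omega$ and $\|S\|\|S^{-1}\|\le K$. This set is closed under direct sums and unitary similarity.

An algorithm knows $f,\Omega,K,\varepsilon$ and $n$. It may choose its queries adaptively and at random, and each query $x$ returns either $Ax$ or $A^*x$, as the algorithm chooses. All other operations are exact and free. Let $Q_n(f,\varepsilon)$ be the least $q$ such that some algorithm with at most $q$ queries returns $\|f(A)\|$ within $\varepsilon$, with probability at least $2/3$, for every $A\in\mathcal D(\Omega,K)$ of order $n$.

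**Theorem 3.1.** *Let $\Omega$ be as above and let $K>1$. There are absolute constants $C_0,n_0$ and a constant $C_1=C_1(\Omega,K)$ such that, for every $f$ as above, every $\varepsilon>0$ and every $n\ge n_0$,*
$$\min\{n^{1/12},\ \Phi(C_1\varepsilon)\log n\}\ \le\ Q_n(f,\varepsilon)\ \le\ C_0\,\Psi\Big(\frac{\varepsilon}{16K}\Big)\log n .$$
*If $\Omega$ is an interval, then $C_1$ depends only on $K$.*

The constants do not depend on $f$. The theorem therefore also describes the dependence on parameters such as the time $t$ in $\exp(-tA)$.

## 4. A multilevel inner–outer iteration

The algorithm applies to any Hermitian eigenvalue problem with a hierarchy of linear approximations. In this section $H$ is Hermitian of order $\nu$, with largest eigenvalue $\lambda_1$ and a known bound $\|H\|\le M$. For each $\delta>0$ we can apply, at cost $d(\delta)$, a Hermitian matrix $H_\delta$ with $\|H-H_\delta\|\le\delta$. The function $d$ is nonincreasing and vanishes for $\delta\ge M$. We define $\varphi_l$ and $\Psi$ from it by (3.1).

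### 4.1. A recursive preconditioner

Suppose that we know $\lambda$ and $\tau>0$ with
$$\lambda-16\tau\le\lambda_1\le\lambda\le M.\tag{4.1}$$
Take inner tolerances satisfying
$$\delta_0=\tau,\qquad \delta_{i+1}\ge2\delta_i,\qquad \sum_{i\ge0}4^{-i}\delta_i\le4\tau,\tag{4.2}$$
and let $J\ge1$ be the least integer with $4^J\tau\ge2M$. Set $R_i=(\lambda+4\delta_i)I-H_{\delta_i}$ and
$$X_J=(2M+6\delta_J)^{-1}I,\qquad X_{i-1}=4X_i-4X_iR_iX_i\quad(i=J,\dots,1).\tag{4.3}$$
These matrices are never formed. Since $X_{i-1}x=4X_i(x-R_iX_ix)$, one product with $X_0$ uses $2^{i-1}$ products with $H_{\delta_i}$ for each $1\le i\le J$, and stores $O(J)$ vectors.

**Lemma 4.1.** *Assume (4.1) and (4.2), and let $v$ be a unit eigenvector of $H$ for $\lambda_1$. Then $X_0$ is positive definite and*
$$X_0^{-1}\succeq(\lambda+4\tau)I-H,\qquad v^*X_0^{-1}v\le2000\,\tau .$$

*Proof.* We have
$$(\lambda+3\delta_i)I-H\preceq R_i\preceq(\lambda+5\delta_i)I-H .$$
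Hence $R_i\succ0$ and $R_i\succeq R_{i-1}+\delta_{i-1}I$.

We show by downward induction that $X_i\succ0$ and that $Y_i=X_i^{-1}$ satisfies $Z_i:=Y_i-R_i\succeq\delta_iI$. This holds for $i=J$. If it holds for $i$, then $X_{i-1}=4X_iZ_iX_i\succ0$, and
$$4Y_{i-1}=(Z_i+R_i)Z_i^{-1}(Z_i+R_i)=4R_i+(Z_i-R_i)Z_i^{-1}(Z_i-R_i).\tag{4.4}$$
Thus $Y_{i-1}\succeq R_i\succeq R_{i-1}+\delta_{i-1}I$, which completes the induction. The case $i=0$ gives the first bound.

Expanding (4.4) also gives $4Y_{i-1}=Y_i+R_i+R_iZ_i^{-1}R_i$. Since $\|R_iv\|\le16\tau+5\delta_i\le21\delta_i$,
$$4\,v^*Y_{i-1}v\le v^*Y_iv+21\delta_i+441\delta_i .$$
Therefore
$$v^*Y_0v\le4^{-J}(2M+6\delta_J)+462\sum_{i=1}^J4^{-i}\delta_i\le\tau+468\cdot4\tau\le2000\tau.\qquad\square$$

The matrices $R_i$ need not commute. Their ordering keeps the recursion positive definite, and the errors of the different levels add rather than multiply.

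### 4.2. Choosing the inner tolerances

Condition (4.2) is an error budget, which we distribute according to the cost of each level.

**Lemma 4.2.** *There are tolerances satisfying (4.2) with $\sum_{i\ge0}2^id(\delta_i)\le4\Psi(\tau)$.*

*Proof.* Let $L$ be the first index with $d(4^L\tau)=0$. Write $\varphi_l=\varphi_l(\tau)$ and $s=\sum_l\varphi_l^{2/3}$. Put $i_0=0$ and, for $1\le l\le L$,
$$\omega_l=\varphi_{l-1}^{2/3}/s,\qquad i_l=l+\lceil\log_4(1/\omega_l)\rceil .$$
Define
$$\delta_i=\tau\sum_{0\le l\le L,\ i_l\le i}4^l\,2^{i-i_l}.$$
The first two conditions in (4.2) are immediate. The third follows from
$$\sum_i4^{-i}\delta_i=2\tau\sum_{l=0}^L4^{l-i_l}\le2\tau\Big(1+\sum_{l=1}^L\omega_l\Big)\le4\tau .$$
Given $i$, let $l$ be the largest index with $i_l\le i$. Then $d(\delta_i)\le d(4^l\tau)$. This vanishes if $l=L$, and otherwise $i<i_{l+1}$. Hence
$$\sum_i2^id(\delta_i)\le\sum_{l<L}2^{i_{l+1}}d(4^l\tau)\le4\sum_{l<L}\varphi_l\,\omega_{l+1}^{-1/2}=4s^{3/2}.\qquad\square$$

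### 4.3. The outer iteration

The outer iteration shrinks an interval $[\lambda-w,\lambda]$ containing $\lambda_1$. Each stage uses preconditioned power steps to test whether the upper part of the interval contains an eigenvalue.

> **Algorithm 1.** Input: a tolerance $\varepsilon$ and a failure probability $\eta\in(0,1)$.
>
> 1. Set $\lambda=M$ and $w=2M$, and let $y$ be any unit vector.
> 2. While $w>\varepsilon$, do steps 3–6.
> 3. Set $\tau=w/16$ and $B=(\lambda-8\tau)I-H_\tau$. Define $X_0$ by (4.3) and Lemma 4.2.
> 4. Set $t=\lceil C\log(2^{j+1}\nu/\eta)\rceil$, where $j$ is the number of stages after this one and $C$ is a large absolute constant.
> 5. Draw a Gaussian vector $g$ and set $x=X_0g$. Repeat $x\leftarrow x-X_0Bx$ a total of $t$ times.
> 6. If $x^*Bx<0$, set $y=x/\|x\|$; otherwise set $\lambda\leftarrow\lambda-6\tau$. In both cases set $w\leftarrow10\tau$.
> 7. Return $\lambda$ and $y$.

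**Theorem 4.3.** *Algorithm 1 has cost $O\big(\Psi(\varepsilon/16)\log(2\nu/\eta)\big)$, with an absolute constant. With probability at least $1-\eta$, its output satisfies*
$$\lambda-\varepsilon\le y^*Hy\le\lambda_1\le\lambda .$$

*Proof.* The invariant $\lambda-w\le y^*Hy\le\lambda_1\le\lambda\le M$ holds initially and implies (4.1). If $x^*Bx<0$, the new vector has $y^*Hy>\lambda-9\tau$, so the invariant is preserved. Otherwise it is preserved provided $\lambda_1\le\lambda-6\tau$. It therefore suffices to show that, if $\lambda_1>\lambda-6\tau$, then $x^*Bx<0$ with probability at least $1-\eta_j$, where $\eta_j=2^{-j-1}\eta$.

Write $X=X_0$. By Lemma 4.1,
$$-9\tau I\preceq B\preceq X^{-1},\qquad \|X\|\le1/(4\tau).$$
Thus the eigenvalues of $\widetilde B=X^{1/2}BX^{1/2}$ are at most $1$. Our assumption gives $v^*Bv\le-\tau$, so the smallest eigenvalue is at most
$$v^*Bv/(v^*X^{-1}v)\le-c,\qquad c=1/2000 .$$
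Let $z$ be a corresponding unit eigenvector. From $-c\ge z^*\widetilde Bz\ge-9\tau\,z^*Xz$ we obtain $z^*Xz\ge c/(9\tau)$.

The final vector is $x=X^{1/2}(I-\widetilde B)^tX^{1/2}g$. Since $\mu(1-\mu)^{2t}\le1$ for $\mu\le1$,
$$x^*Bx\le\|X^{1/2}g\|^2-c(1+c)^{2t}\,|z^*X^{1/2}g|^2 .$$
By Markov's inequality, the first term is at most $\nu/(2\tau\eta_j)$, except with probability $\eta_j/2$. The variable $|z^*X^{1/2}g|^2$ is exponential with mean $z^*Xz$, so it is at least $c\eta_j/(18\tau)$, except with probability $\eta_j/2$. With $t$ as in step 4, these bounds give $x^*Bx<0$.

By Lemma 4.2, a stage costs $O(t\,\Psi(\tau))$. The function $\Psi$ is nonincreasing, and $\Psi(4\tau)\le\Psi(\tau)/2$ because $\varphi_l(4\tau)=\varphi_{l+1}(\tau)/2$. A stage followed by $j$ others has $\tau>(8/5)^j\varepsilon/16$, and $(8/5)^3>4$. The total cost is therefore at most
$$C\,\Psi(\varepsilon/16)\sum_{j\ge0}2^{-\lfloor j/3\rfloor}\big(j+\log(2\nu/\eta)\big),$$
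which is the stated bound. $\square$

We now return to matrix functions, with $d$ and $\Psi$ as in section 3.

**Corollary 4.4.** *Let $\Omega$ be any compact set on which $f$ is a uniform limit of polynomials. Suppose that $\|p(A)\|\le K\|p\|_\Omega$ for all polynomials $p$, and let $f(A)$ be the corresponding limit. Then $O\big(\Psi(\varepsilon/(16K))\log(2n/\eta)\big)$ products with $A$ and $A^*$ suffice to find $\lambda$ and unit vectors $u,v$ such that, with probability at least $1-\eta$,*
$$\lambda-\varepsilon\le|u^*f(A)v|\le\|f(A)\|\le\lambda .$$

*Proof.* Apply Theorem 4.3 with $M=K\|f\|_\Omega$ and
$$H=\begin{bmatrix}0&f(A)\\f(A)^*&0\end{bmatrix},\qquad H_\delta=\begin{bmatrix}0&p_\delta(A)\\p_\delta(A)^*&0\end{bmatrix},$$
where $p_\delta$ has least degree subject to $\|f-p_\delta\|_\Omega\le\delta/K$. A product with $H_\delta$ costs $2d(\delta/K)$ queries. Write $y=[au;bv]$ with unit vectors $u,v$ and $a,b\ge0$. Then $y^*Hy=2ab\operatorname{Re}u^*f(A)v\le|u^*f(A)v|$. $\square$

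This proves the upper bound in Theorem 3.1. The corollary does not require diagonalizability. For example, it applies with $K=1+\sqrt2$ whenever $\Omega$ is convex and contains the field of values of $A$ [10].

The first $r$ singular values $\sigma_i$ of $f(A)$ can be found with $r$ runs at tolerance $\varepsilon/r$. The $i$th run uses the compression of $H$ to the orthogonal complement of the earlier outputs $y_1,\dots,y_{i-1}$. If all runs succeed, interlacing gives $y_i^*Hy_i\ge\sigma_i-\varepsilon/r$, and Ky Fan's inequality then gives $y_i^*Hy_i\le\sigma_i+(i-1)\varepsilon/r$.

## 5. The lower bound

We show that an algorithm using few products forces $f$ to have good polynomial approximations. In this section constants depend only on $K$, unless stated otherwise.

We may assume that $f$ is nonconstant. After multiplying $f$ by a number of modulus one, choose $z_1,z_2\in\Omega$ with
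$$M:=\|f\|_\Omega=f(z_1),\qquad \Delta:=\|f-M\|_\Omega=|f(z_2)-M|>0 .$$
Fix first $\gamma\in(0,1/8]$ and then $\tau>0$, depending only on $K$, so that with $b=5(1+\gamma^{-2})$,
$$\sqrt{6\gamma}+2\tau b+\sqrt\tau\le\frac{K^2-1}{K^2+1}.\tag{5.1}$$
In particular $\tau b\le1/2$. This is where $K>1$ is used.

Put $\sigma=M+\gamma\Delta$ and define
$$\psi=\frac{\sigma(f-M)}{\sigma^2-Mf},\qquad \rho=\frac1{1-|\psi|^2}=1+\frac{\sigma^2|f-M|^2}{(\sigma^2-M^2)(\sigma^2-|f|^2)},\qquad \beta=\psi(z_2).$$
Both factors in the last denominator are at least $\sigma\gamma\Delta$. At $z_2$ they are at most $2\sigma\gamma\Delta$ and $3\sigma\Delta$, respectively. Hence
$$\psi(z_1)=0,\qquad 1\le\rho\le b/5,\qquad 1-|\beta|^2\le6\gamma,\qquad|\beta|\ge1/2.\tag{5.2}$$

For a continuous function $u$ and real $s>0$, let $e(u,s)$ be the distance in $\|\cdot\|_\Omega$ from $u$ to the polynomials in $z$ and $\bar z$ of total degree less than $s$. Set
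$$h=\sqrt\rho\,[1;\,1-\bar\beta\psi],\qquad \Theta=hh^*,\qquad E_k=\max_{a\in\mathbb C^2,\ \|a\|=1}e(a^*\Theta a,k).$$
Thus $\Theta$ is a $2\times2$ Hermitian matrix function with $\|\Theta(z)\|\le b$, and $E_k\le b$. We first bound $E_k$ and then recover $f$ from $\Theta$.

### 5.1. A family of nearly normal matrices

A *word of length $L$* in a matrix $A$ is a product of $L\ge0$ factors, each equal to $A$ or $A^*$. The next proposition constructs matrices for which $\|f(A)\|$ depends on a parameter to first order, while long words depend on it only through polynomials of low degree.

**Proposition 5.1.** *Let $k\ge1$ be an integer with $E_k>0$. There are matrices $\mathcal A(w)\in\mathcal D(\Omega,K)$, defined for $|w|=1$ and of a common order $m\le4k^2$, with the following properties.*

1. *If $\operatorname{Re}w\le0$, then $\|f(\mathcal A(w))\|\le\sigma$.*
2. *If $\operatorname{Re}w>0$, then $\|f(\mathcal A(w))\|\ge\sigma+c_0\Delta E_k\operatorname{Re}w$, where $c_0=c_0(K)>0$.*
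3. *Each word of length $L$ in $\mathcal A(w)$ is a Laurent polynomial in $w$ with exponents of modulus at most $L/k+1$.*

*Proof.* *Construction.* Let $a$ attain the maximum defining $E_k$. The real polynomials in $\operatorname{Re}z,\operatorname{Im}z$ of degree less than $k$ form a space of dimension at most $k(k+1)/2$. By duality for best uniform approximation [13, Chapter 3], there is a real measure with at most $k(k+1)/2+1$ atoms $\zeta_i\in\Omega$ and weights $\mu_i$ that annihilates this space and satisfies
$$\sum_i|\mu_i|=1,\qquad a^*\Gamma a=E_k,\qquad\text{where }\Gamma=\sum_i\mu_i\Theta(\zeta_i).$$
For every unit vector $a'$ we have $|a'^*\Gamma a'|\le e(a'^*\Theta a',k)\le E_k$. Hence $\|\Gamma\|=E_k$.

Write $x=\operatorname{Re}w$ and define a vector $v=v(w)$ by
$$v_i=\sqrt{\tau|\mu_i|/2}\,\big(1+w\operatorname{sign}\mu_i\big).$$
Then $|v_i|^2=\tau(|\mu_i|+x\mu_i)$, and $\|v\|^2=\tau$ because $\sum_i\mu_i=0$. Put
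$$T_0=\operatorname{diag}(z_1,z_2),\quad Z=\operatorname{diag}(\zeta_i),\quad T=T_0\oplus Z,\quad D_a=\operatorname{diag}(a),\quad P=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$
Since $\psi(T_0)=\operatorname{diag}(0,\beta)$, there is a unique Hermitian $G_0$ with
$$G_0-\psi(T_0)^*G_0\psi(T_0)=P+\tau D_a^*\Big(\sum_i|\mu_i|\Theta(\zeta_i)\Big)D_a.\tag{5.3}$$
It is the right-hand side with its $(2,2)$ entry divided by $1-|\beta|^2$, and it does not depend on $w$. We prescribe the Gram matrix of the eigenvectors to be
$$G=\begin{bmatrix}G_0&\bar a v^*\\va^T&I\end{bmatrix}.$$
With $D=\operatorname{diag}(1,\sqrt{1-|\beta|^2})\oplus I$, equations (5.2) and (5.3) give
$$\|DGD-I\|\le\sqrt{6\gamma}+2\tau b+\sqrt\tau .$$
By (5.1), $DGD$ is positive definite with condition number at most $K^2$, and $\|G\|\le2\rho(z_2)\le b$. Set
$$S_0=(G_0-\tau\bar aa^T)^{1/2},\qquad S=\begin{bmatrix}S_0&0\\va^T&I\end{bmatrix}.$$
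Then $S^*S=G$, and we define
$$\mathcal A(w)=STS^{-1}=\begin{bmatrix}S_0T_0S_0^{-1}&0\\(va^TT_0-Zva^T)S_0^{-1}&Z\end{bmatrix}.\tag{5.4}$$
The matrix $SD$ is also an eigenvector matrix and has condition number at most $K$. Thus $\mathcal A(w)\in\mathcal D(\Omega,K)$.

*The norm.* Consider the Pick matrix $\Pi=G-\psi(T)^*G\psi(T)$. Writing $\mathcal A=\mathcal A(w)$, we have
$$y^*\Pi y=\|Sy\|^2-\|\psi(\mathcal A)Sy\|^2.\tag{5.5}$$
The leading block of $\Pi$ is (5.3). The trailing block is $\Pi_{22}=\operatorname{diag}(1/\rho(\zeta_i))$, and the $i$th row of $\Pi_{21}$ is $v_i\,\rho(\zeta_i)^{-1/2}h(\zeta_i)^*D_a$. The Schur complement of $\Pi_{22}$ is therefore
$$\Sigma=P-\tau x\,D_a^*\Gamma D_a .$$

Suppose $x\le0$, and put $t=\tau|x|E_k\le1/2$. In the orthonormal basis $[1;1]/\sqrt2$, $[1;-1]/\sqrt2$, the first diagonal entry of $\Sigma$ is $t/2$. The second is at least $2-t$, and the off-diagonal entries have modulus at most $t$. Since $(t/2)(2-t)\ge t^2$, we have $\Sigma\succeq0$. Hence $\|\psi(\mathcal A)\|\le1$.

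Suppose $x>0$. Let $\mathbf 1=[1;1]$ and $y=[\mathbf1;-\Pi_{22}^{-1}\Pi_{21}\mathbf1]$. Then $y^*\Pi y=\mathbf1^*\Sigma\mathbf1=-\tau xE_k$, and
$$\|y\|^2=2+\sum_i|v_i|^2\rho(\zeta_i)\,|h(\zeta_i)^*a|^2\le2+\tau b^2\le2b .$$
By (5.5), $\|\psi(\mathcal A)\|^2\ge1+\tau xE_k/(2b^2)$.

To return to $F=f(\mathcal A)$, put $R=(\sigma^2I-MF)^{-1}$. Then $\|R\|\le K/(\sigma^2-M^2)$, and direct expansion gives
$$I-\psi(\mathcal A)^*\psi(\mathcal A)=(\sigma^2-M^2)\,R^*(\sigma^2I-F^*F)R .$$
This proves property 1. For $x>0$ it gives
$$\|F\|^2-\sigma^2\ge\frac{\sigma^2-M^2}{K^2}\cdot\frac{\tau xE_k}{2b^2}.$$
Property 2 follows, since $\sigma^2-M^2\ge\sigma\gamma\Delta$ and $\|F\|+\sigma\le(K+1)\sigma$.

*Words.* In (5.4) only $v$ depends on $w$. Expand a word by blocks. Each resulting term consists of constant factors, at most one unpaired $v$, at most one unpaired $v^*$, and scalars
$$v^*Z^j\bar Z^{j'}v=\tau\sum_i(|\mu_i|+x\mu_i)\,\zeta_i^j\bar\zeta_i^{j'} .$$
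Such a scalar uses at least $j+j'$ letters of the word, and different scalars use different letters. It is independent of $w$ if $j+j'<k$. Hence at most $L/k$ of the scalars depend on $w$, and each is affine in $x=(w+w^{-1})/2$. The unpaired $v$ and $v^*$ are affine in $w$ and $w^{-1}$, respectively. This proves property 3. $\square$

### 5.2. What the products can reveal

The following lemma is a two-sided form of the block Krylov reduction of [9]. We include a proof because our matrices are not Hermitian.

**Lemma 5.2.** *Let $A_0$ have order $n>2q$, let $U$ be a Haar unitary matrix, and let $g_1,\dots,g_q$ be independent Gaussian vectors. The output of a $q$-query algorithm on $UA_0U^*$ can be simulated, in distribution, by a randomized procedure whose only information about $A_0$ is the list*
$$\mathcal G(A_0)=\big(g_i^*\mathcal W(A_0)g_j:\ 1\le i,j\le q,\ \mathcal W\text{ a word of length at most }2q\big).$$

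*Proof.* Reveal $U$ gradually, keeping orthonormal lists $x_1,\dots,x_s$ and $y_1,\dots,y_s$ with $Uy_i=x_i$. Conditionally on what has been revealed, $U$ is uniform among the unitary matrices satisfying these equations.

Orthogonalize the $t$th query against the $x_i$. If a remainder is left, normalize it and append it to that list. Its image under $U^*$ is uniform on the unit sphere orthogonal to the $y_i$, so we generate the image by orthonormalizing the fresh vector $g_t$ against them. The query now equals $Uy$ for a known combination $y$ of the $y_i$.

Next orthogonalize $A_0y$, or $A_0^*y$ for an adjoint query, against the $y_i$. Append any normalized remainder to that list. Its image under $U$ is uniform on the unit sphere orthogonal to the $x_i$, and we draw it using independent randomness. The answer to the query is now a known combination of the $x_i$.

By induction, after $t$ queries each $y_i$ is a combination of vectors $\mathcal W(A_0)g_j$ with $j\le t$ and $\mathcal W$ of length at most $t$. The procedure needs only the coefficients of these combinations, and all inner products needed to update them are determined by $\mathcal G(A_0)$. $\square$

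We also need to know that a Wishart matrix hides a small rank-one change.

**Lemma 5.3.** *Let $V$ be a sum of $N$ outer products $gg^*$ of independent Gaussian vectors in $\mathbb C^p$, with $N>p$. For a fixed vector $u$ and real $t,t'$, the total variation distance between $V+tuu^*$ and $V+t'uu^*$ is at most $|t-t'|\,\|u\|^2/\sqrt{N-p}$.*

*Proof.* By unitary invariance, take $u$ to be a multiple of the first coordinate vector. Write $V=YY^*$ with $Y$ Gaussian of size $p\times N$. The Schur complement of the trailing block of $V$ is the squared distance of the first row of $Y$ from the span of the other rows. It has the $\mathrm{Gamma}(N-p+1)$ distribution and is independent of all entries of $V$ other than $V_{11}$. The rank-one change only translates this variable. Its density is unimodal with maximum at most $(N-p)^{-1/2}$, by Stirling's bound. Translating a unimodal density changes it in total variation by at most the shift times its maximum. $\square$

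We now hide one block of larger norm among many blocks of norm at most $\sigma$.

**Proposition 5.4.** *If $n\ge n_0$ and $q$ is an integer with $\max\{1,Q_n(f,\varepsilon)\}\le q\le n^{1/12}$, then for every integer $k\ge1$,*
$$E_k\le\frac{C\varepsilon}{\Delta}\Big(1+\frac{q^2}{k^2\log^2n}\Big).$$

*Proof.* Since $E_k$ is nonincreasing, the case $k=q$ implies the cases $k>q$, with a doubled constant. Let $k\le q$ and $E_k>0$, and take the family of Proposition 5.1. Put
$$r=\lfloor2q/k\rfloor+1\le3q/k,\qquad \theta=\min\Big\{1,\Big(\frac{k\log n}{144\,q}\Big)^2\Big\}.$$
For real $\xi$ let $w(\xi)=(\xi+\mathrm i)/(\xi-\mathrm i)$, so that $\operatorname{Re}w(\xi)=(\xi^2-1)/(\xi^2+1)$. Choose $\xi_j=\cos(j\pi/2r)$ for $0\le j\le2r$, and $\xi_*=1+\theta$. The corresponding points $w_j$ and $w_*$ satisfy $\operatorname{Re}w_j\le0$ and $\operatorname{Re}w_*\ge\theta/2$.

For a word $\mathcal W$ of length at most $2q$, property 3 shows that $(1+\xi^2)^r\,\mathcal W(\mathcal A(w(\xi)))$ is a polynomial in $\xi$ of degree at most $2r$. With $\ell_j$ the Lagrange polynomials of the nodes $\xi_j$, this gives
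$$\mathcal W(\mathcal A(w_*))=\sum_{j=0}^{2r}t_j\,\mathcal W(\mathcal A(w_j)),\qquad t_j=\ell_j(\xi_*)\Big(\frac{1+\xi_j^2}{1+\xi_*^2}\Big)^r\in\mathbb R.\tag{5.6}$$
The signs of $\ell_j(\xi_*)$ alternate, so $\sum_j|\ell_j(\xi_*)|$ is the value at $\xi_*$ of the Chebyshev polynomial of degree $2r$. Hence
$$\sum_j|t_j|\le\cosh\big(2r\operatorname{arccosh}(1+\theta)\big)\le e^{2r\sqrt{2\theta}}\le n^{1/16}.\tag{5.7}$$

Let $N=\lfloor n/(m(2r+2))\rfloor$ and $p=mq$. Since $m\le4q^2$ and $2r+2\le8q$, for large $n$ we have $p\le4n^{1/4}$ and $N-p\ge n^{3/4}/64$.

Form two block diagonal matrices $A_0,A_1\in\mathcal D(\Omega,K)$. Both contain $N$ copies of each $\mathcal A(w_j)$. Each has one extra block, namely $\mathcal A(w_0)$ in $A_0$ and $\mathcal A(w_*)$ in $A_1$. Pad both with $z_1I$ to order $n$. Then
$$\|f(A_0)\|\le\sigma,\qquad\|f(A_1)\|\ge\sigma+c_0\Delta E_k\theta/2.\tag{5.8}$$

For each block of order $m$, stack the corresponding parts of $g_1,\dots,g_q$ into a Gaussian vector in $\mathbb C^p$. Let $V_j$ be the sum of the outer products of these vectors over the $N$ copies of $\mathcal A(w_j)$. Let $u$ be the vector of the extra block.

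A block contributes to $\mathcal G$ bilinearly in its word and its outer product. By (5.6), $\mathcal G(A_1)$ is therefore a function of $(V_j+t_juu^*)_{j=0}^{2r}$ and of the independent padding coordinates. The list $\mathcal G(A_0)$ is the same function with $(t_j)$ replaced by $(1,0,\dots,0)$. Condition on $u$, apply Lemma 5.3 to the independent matrices $V_j$, and use $\mathbb E\|u\|^2=p$ and (5.7). The total variation distance between the two lists is at most
$$(1+n^{1/16})\frac{p}{\sqrt{N-p}}\le64\,n^{-1/16}<\frac13$$
for $n\ge n_0$. By Lemma 5.2, the same bound holds for the outputs of the algorithm on $UA_0U^*$ and $UA_1U^*$.

If $c_0\Delta E_k\theta/2>2\varepsilon$, then by (5.8) the event that the output is at most $\sigma+\varepsilon$ has probability at least $2/3$ in the first case and at most $1/3$ in the second. This is a contradiction. Hence $E_k\le4\varepsilon/(c_0\Delta\theta)$, which is the claim. $\square$

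### 5.3. Recovering the approximation degree

It remains to pass from $\Theta$ to $f$, and from polynomials in $z,\bar z$ to polynomials in $z$. For $a,B>0$, say that $u$ has *type* $(a,B)$ if $e(u,s)\le a+B/s^2$ for all real $s>0$. The following two lemmas use classical arguments and are proved in the appendix.

**Lemma 5.5.** *Let $u_1,u_2$ have type $(a,B)$, and suppose that $\operatorname{Re}u_2\ge1/2$ and $|u_1|,|u_2|\le b$ on $\Omega$, where $b\ge1$. Then $u_1/u_2$ has type $(Ca,CB)$, where $C$ depends only on $b$.*

**Lemma 5.6.** *Let $\Omega$ and $f$ be as in section 3, and let $f$ have type $(a,B)$. For each $s>0$ there is a polynomial in $z$ of degree less than $s$ that approximates $f$ on $\Omega$ within $C_\Omega(a+B/s^2)$. For an interval, $C_\Omega=1$.*

*Proof of the lower bound in Theorem 3.1.* Let $q=\max\{1,Q_n(f,\varepsilon)\}$. We may assume $q\le n^{1/12}$. Put $\chi=q/\log n$.

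By polarization, every entry of $\Theta$ satisfies $e(\Theta_{ij},s)\le2E_{\lceil s\rceil}$. By Proposition 5.4, the entries have type $(C\varepsilon/\Delta,\,C\varepsilon\chi^2/\Delta)$. Since $|\beta|\ge1/2$, the same holds, with a larger $C$, for
$$u_1=\rho\psi=(\Theta_{11}-\Theta_{21})/\bar\beta,\qquad u_2=\Theta_{11}+(M/\sigma)u_1 .$$
Both functions are bounded by $b$, and $\operatorname{Re}u_2\ge\rho(1-|\psi|)\ge1/2$. Inverting the definition of $\psi$ gives
$$f=M+\frac{\sigma^2-M^2}{\sigma}\,\frac{u_1}{u_2},\qquad \frac{\sigma^2-M^2}{\sigma}\le\Delta .$$
By Lemmas 5.5 and 5.6, for every $s>0$ some polynomial in $z$ of degree less than $s$ approximates $f$ within
$$\tfrac12C_1\varepsilon\,(1+\chi^2/s^2).$$
Here $C_1$ depends only on $K$ and $C_\Omega$. Taking $s=2^{-l}\chi$ gives $d(4^lC_1\varepsilon)<2^{-l}\chi$ for every $l\ge0$. Hence $\Phi(C_1\varepsilon)\log n<q$.

This proves the bound if $Q_n(f,\varepsilon)\ge1$. If $Q_n(f,\varepsilon)=0$, it forces the integer $\Phi(C_1\varepsilon)$ to be zero. $\square$

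## 6. Examples

The two bounds of Theorem 3.1 agree up to constants for the following functions, which cover the types tested in [14]. In the table, $t\ge1$ and $\kappa\ge4$.

| $f$ | $\Omega$ | $\mathcal C$ |
|---|---|---|
| $\exp(-tx)$ | $[0,1]$ | $\sqrt{t/\varepsilon}$ |
| $x^{-1/2}$ or $(\exp(-\sqrt x)-1)/x$ | $[1,\kappa]$ | $\sqrt{\kappa/\varepsilon}$ |
| $\exp(t(z-1))$, or $z^t$ with integer $t$ | closed unit disc | $t/\sqrt\varepsilon$ |
| $x^\alpha$, $0<\alpha<1$ | $[0,1]$ | $\varepsilon^{-1/(2\alpha)}$ |
| $x^\alpha$, $\alpha>1$ not an integer | $[0,1]$ | $\varepsilon^{-1/2}$ |
| fixed, nonconstant, analytic near $\Omega$ | as in section 3 | $\varepsilon^{-1/2}$ |

**Corollary 6.1.** *Fix $K>1$. In each row, $Q_n(f,\varepsilon)$ lies between two constant multiples of $\mathcal C\log n$, provided $\varepsilon\le\varepsilon_0$, $n\ge n_0$ and $\mathcal C\log n\le n^{1/12}$. The constants and $\varepsilon_0$ depend only on $K$ in the first three rows. They also depend on $\alpha$ in the next two rows, and on $f$ and $\Omega$ in the last.*

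*Proof.* In the first three rows let $D=\sqrt t$, $\sqrt\kappa$ and $t$, respectively. Then $\|f\|_\Omega\le1$, and $f$ is bounded by an absolute constant in the Bernstein ellipse, or the disc, with parameter $1+1/D$. By the theorems of Akhiezer [1] and Babenko [4], the best approximation of degree $k$ has error at most $C(1+1/D)^{-k}$, with $C$ absolute. Thus $d(\delta)\le CD\log(2/\delta)$ for $\delta<1$. Writing $\delta=4^l\varepsilon$, we obtain
$$\varphi_l(\varepsilon)\le CD\varepsilon^{-1/2}\sqrt\delta\,\log(2/\delta),$$
and summation gives $\Psi(\varepsilon)\le CD\varepsilon^{-1/2}$.

Conversely, $f$ changes by an absolute constant over a fraction $O(D^{-2})$ of the interval, or over a distance $1/D$ in the disc. The derivative inequalities of Markov and Bernstein give $d(c)\ge cD$. Choosing $l$ with $4^l\varepsilon\in(c/4,c]$ shows that $\Phi(\varepsilon)$ is at least a constant times $D\varepsilon^{-1/2}$.

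The last row follows in the same way, using geometric convergence of polynomial approximation [23] and $d(c)\ge1$.

For noninteger $\alpha$, Bernstein's theorem says that the best error of degree $k$ for $x^\alpha$ on $[0,1]$ is of order $k^{-2\alpha}$. Hence $\varphi_l(\varepsilon)\le C\varepsilon^{-1/(2\alpha)}2^{l(1-1/\alpha)}$, with a matching lower bound when $4^l\varepsilon\le c$, and $\varphi_l(\varepsilon)=0$ when $4^l\varepsilon\ge1$. This geometric sequence is dominated by its first term if $\alpha<1$ and by its last terms if $\alpha>1$. Theorem 3.1 now gives all the claims. $\square$

For $\|A^{1/2}\|$ with spectrum in $[0,1]$, nesting gives the bound $O(\varepsilon^{-3/2}\log n)$. Under the hypotheses of the corollary, the true order is $\varepsilon^{-1}\log n$. For Hermitian $A$ the norm is $\lambda_{\max}(A)^{1/2}$, so $O(\varepsilon^{-1/2}\log n)$ products suffice [16].

## 7. Final considerations

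On the classes $\mathcal D(\Omega,K)$ and in large dimension, the cost of $\|f(A)\|$ is governed by the scalar approximation degrees of $f$ at all scales above $\varepsilon$. The inner tolerance in Algorithm 1 does not vary monotonically, as it does in a relaxation strategy. Accurate products recur throughout the computation, separated by many cheap ones.

Several limitations remain. The factor in (3.2) does occur between our bounds when many $\varphi_l$ are comparable, for instance when $d(\delta)$ is of order $\delta^{-1/2}$. We do not know the exact order in that case. The lower bound is capped at $n^{1/12}$, and it is not claimed for domains with corners or for classes defined by the field of values. Finally, the analysis assumes exact arithmetic and prior knowledge of $\Omega$ and $K$. The constants have not been optimized, and we make no claim about practical running times.

## Appendix A. Proofs of Lemmas 5.5 and 5.6

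*Proof of Lemma 5.5.* The quotient $u=u_1/u_2$ is bounded by $2b$, so we may assume $a\le1/16$. Put
$$\omega=\frac1{2b^2},\qquad\varrho=1-\frac\omega8,\qquad\vartheta=\varrho^{-1/4},\qquad s_j=4\sqrt B\,\vartheta^j .$$
Choose polynomials $p_{1,j},p_{2,j}$ in $z,\bar z$ of degree less than $s_j$ that approximate $u_1,u_2$ within $e_j=a+\vartheta^{-2j}/16\le1/8$. Since $|1-\omega u_2|^2\le1-\omega/2$, we have $|1-\omega p_{2,j}|\le\varrho$.

Define polynomials by $r_0=0$ and $r_{j+1}=r_j+\omega(p_{1,j}-p_{2,j}r_j)$. Then
$$r_{j+1}-u=(1-\omega p_{2,j})(r_j-u)+\omega(p_{1,j}-p_{2,j}u),$$
and therefore
$$\|r_{j+1}-u\|_\Omega\le\varrho\|r_j-u\|_\Omega+\omega(1+2b)e_j .$$
Because $\varrho<\vartheta^{-2}<1$, it follows that
$$\|r_j-u\|_\Omega\le C(a+\vartheta^{-2j})=C(a+16B/s_j^2).$$
Moreover, $\deg r_j\le\sum_{i<j}s_i<s_j/(\vartheta-1)$.

If $s\ge s_0/(\vartheta-1)$, use $r_j$ for the largest $j$ with $s_j/(\vartheta-1)\le s$. Then $s_j\ge cs$, and the claim follows. For smaller $s$ we have $B/s^2\ge c$, and the zero polynomial suffices. $\square$

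*Proof of Lemma 5.6.* On an interval $\bar z=z$, and there is nothing to prove. Otherwise let $\phi$ map the unit disc conformally onto the interior of $\Omega$. Since the boundary is analytic, $\phi$ extends univalently to a larger disc. The constants below depend only on $\Omega$.

After subtracting a constant from $f$, we may assume $\|f\|_\Omega\le a+B$. Let $t\ge1$ and $\epsilon_t=a+B/t^2$, and note that $e^{-t}(a+B)\le\epsilon_t$. Choose a polynomial $P(z,\bar z)$ of degree less than $t$ within $\epsilon_t$ of $f$. Then $\|P\|_\Omega\le2(a+B)$.

The set $\Omega$ contains a square. Bernstein's bound on the growth of a polynomial off an interval, applied in each real variable, shows that $|P(z,z')|\le e^{Ct}(a+B)$ on any fixed bounded subset of $\mathbb C^2$. Thus
$$w\mapsto P\big(\phi(w),\overline{\phi(1/\bar w)}\big)$$
is analytic and bounded by $e^{Ct}(a+B)$ on a fixed annulus around the unit circle. On the circle it is within $\epsilon_t$ of $f\circ\phi$. Truncating its Laurent series at degree $N=\lceil C't\rceil$, with $C'$ large enough, gives a trigonometric polynomial within $2\epsilon_t$ of $f\circ\phi$.

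The de la Vallée Poussin operator of order $N$ has norm at most $3$ and reproduces trigonometric polynomials of degree $N$ [13]. Apply it to $f\circ\phi$, which has no negative Fourier coefficients. The result is a polynomial $p(w)$ of degree less than $2N$ that is within $8\epsilon_t$ of $f\circ\phi$ on the circle, and hence on the disc.

The function $p\circ\phi^{-1}$ is analytic and bounded by $e^{Ct}(a+B)$ on a fixed neighbourhood of $\Omega$. By the Bernstein–Walsh theorem [23], analytic functions bounded by one on that neighbourhood have polynomial approximations of degree $k$ with error at most $Ce^{-ck}$ on $\Omega$. Hence $p\circ\phi^{-1}$ is within $\epsilon_t$ of a polynomial in $z$ of degree less than $C''t$, for some $C''\ge1$. This polynomial is within $9\epsilon_t$ of $f$.

For $s\ge C''$ take $t=s/C''$. For $s<C''$ a constant suffices, since $a+B\le C''^2(a+B/s^2)$. $\square$
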